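# Sharp worst-case bounds for negative-curvature methods on Augmented Lagrangian subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\rho$ be the penalty parameter of a PHR (Powell-Hestenes-Rockafellar) subproblem and let $\varepsilon$ be the tolerance for negative curvature. We assume bounded derivatives, Lipschitz Hessians, a bounded initial gap and an activity tolerance of at least $\varepsilon$, but no constraint qualification. The usual estimate for the number of negative-curvature steps is $O(\rho^2\varepsilon^{-3})$. We prove that the method of Andreani, Birgin, Martínez and Schuverdt takes $O(\rho^{3/2}\varepsilon^{-3})$ such steps, apart from those cut short by a bound. This order is attained in three variables, from an open set of initial points, with exact eigenvectors and exact line searches. A method that tries both orientations of each direction, and treats nearly active bounds as active, takes $O(\rho\varepsilon^{-3})$ such steps. In high dimension every randomized algorithm needs this order of evaluations. Given a feasible point, the evaluation complexity of finding an unscaled $(\varepsilon,\sqrt\varepsilon)$ second-order KKT point is $\Theta(\varepsilon^{-7/2})$.

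**Key words:** Nonlinear programming, Augmented Lagrangians, negative curvature, second-order conditions, evaluation complexity, lower bounds.

## 1 Introduction

We consider the problem

$$\text{Minimize } f(x)\ \text{ subject to }\ h(x)=0,\ g(x)\le 0,\ x\in\Omega, \tag{1}$$

where $\Omega\subset\mathbb R^n$ is a compact box. Augmented Lagrangian methods of PHR type replace (1) by a sequence of subproblems, in which one minimizes over $\Omega$ the function

$$F(x)=f(x)+\frac\rho2\Big\{\|h(x)+\lambda/\rho\|^2+\|(g(x)+\mu/\rho)_+\|^2\Big\}. \tag{2}$$

The second derivatives of $F$ are discontinuous. Andreani, Birgin, Martínez and Schuverdt [1] overcame this difficulty with a matrix that overestimates the curvature of $F$. Their subproblem solver, GENCAN-SECOND, follows directions of negative curvature of this matrix. They proved finite termination of the solver and second-order convergence of the outer method. We ask how many negative-curvature steps this solver needs as $\rho$ grows, and how far that number can be reduced.

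For a smooth function whose Hessian has Lipschitz constant $M$, the natural count is $M^2\varepsilon^{-3}$, where $\varepsilon$ is the curvature tolerance [3, 8]. With equality constraints only, the Hessian of (2) has $M$ of order $\rho$, which suggests $\rho^2\varepsilon^{-3}$. Under Assumption A of Section 2 we prove the following.

- GENCAN-SECOND performs $O(\rho^{3/2}\varepsilon^{-3})$ negative-curvature iterations, apart from those cut short by a bound (Theorem 1). This order is attained (Theorem 4).
- A method that tries both $d$ and $-d$, and treats nearly active bounds as active, performs $O(\rho\varepsilon^{-3})$ negative-curvature iterations (Theorem 2).
- In high dimension, every randomized algorithm needs at least a constant times $\rho\varepsilon^{-3}$ evaluations, even if it receives all the derivatives of the objective and of each constraint (Theorem 5).

So the worst-case count of [1] can be improved by a factor $\sqrt\rho$, and by no more. The factor is lost through the customary rule [1, 10] that orients a negative-curvature direction so that it is not an ascent direction. In our example this rule traps the iterates in an attracting cycle around the axis of a twisted monkey saddle.

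Several complexity bounds are known for second-order points of equality constrained problems. Take tolerance $\varepsilon$ for feasibility and for the gradient, and $\sqrt\varepsilon$ for curvature. Xie and Wright [14] analyze a proximal Augmented Lagrangian method under a regularity condition. He, Lu and Pong [13] obtain $\tilde O(\varepsilon^{-7/2})$ inner iterations under a generalized linear independence condition, and $\tilde O(\varepsilon^{-11/2})$ without it. The latter is the best bound that we know for unscaled second-order conditions without constraint qualifications. Goyens, Eftekhari and Boumal [11] obtain better rates under uniform regularity by means of Fletcher's function. Cartis, Gould and Toint [9] analyze two-phase methods without regularity, for conditions in which the dual tolerances are multiplied by the size of the multipliers. For first-order conditions see [4, 12].

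Theorem 3 reduces $\tilde O(\varepsilon^{-11/2})$ to $O(\varepsilon^{-7/2})$ evaluations and admits inequality constraints. Theorem 5 shows that this order is optimal. We count evaluations only: our iterations, unlike those of [13], are not matrix-free.

Three ideas come from earlier work. Comparing opposite steps to remove a cubic term is known for functions with Lipschitz third derivatives [6, 15]; here the data have only Lipschitz Hessians and $F$ is not twice differentiable. Gauss-Newton steps with regularization of order $\sqrt\rho$ are used in [5]. The chain function and the hiding argument of Example 2 adapt [3, 7].

Section 2 contains the upper bounds for the subproblems, and Section 3 applies them to (1). The lower bounds are proved in Section 4. Section 5 gives conclusions.

**Notation**

- $\|\cdot\|$ is the Euclidean norm or the associated operator norm.
- $P_\Omega$ is the Euclidean projection onto $\Omega$, and $y_+$ is the componentwise positive part of $y$.
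- $\lambda_1(B)$ is the least eigenvalue of a symmetric matrix $B$.
- $c'(x)$ is the Jacobian of a map $c$, and $c''(x)[d,d]$ is the vector with entries $d^T\nabla^2c_j(x)d$.

## 2 Negative-Curvature Methods for the Subproblems

Fix $\rho\ge1$, $\lambda$, $\mu\ge0$ and an initial point $x^0\in\Omega$. Write

$$c=(h+\lambda/\rho,\ g+\mu/\rho),\qquad r=(h+\lambda/\rho,\ (g+\mu/\rho)_+),$$

so that $F=f+\frac\rho2\|r\|^2$ and $\nabla F=\nabla f+\rho\,(c')^Tr$. The tolerances satisfy

$$0<\varepsilon_{\rm grad}\le1,\qquad 0<\varepsilon_{\rm hess}\le\varepsilon_{\rm fun}\le1,$$

and we put $\delta=\varepsilon_{\rm fun}/\sqrt\rho$.

Let $A(x)$ consist of the indices of all the equalities and of the inequalities with $c_j(x)\ge-\delta$. The matrix used in [1] is

$$H(x)=\nabla^2f(x)+\rho\sum_jr_j(x)\nabla^2c_j(x)+\rho\sum_{j\in A(x)}\nabla c_j(x)\nabla c_j(x)^T. \tag{3}$$

Let $S(x)$ be the subspace of directions $d$ such that $d_i=0$ whenever $x_i$ is within $\delta$ of one of its bounds. Define $g_P(x)=P_\Omega(x-\nabla F(x))-x$. We look for $x\in\Omega$ such that

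$$\|g_P(x)\|\le\varepsilon_{\rm grad}\quad\text{and}\quad d^TH(x)d\ge-\varepsilon_{\rm hess}\|d\|^2\ \text{ for all } d\in S(x). \tag{4}$$

The stopping test of [1] fixes only the variables that are exactly at a bound. It implies (4), so lower bounds for (4) apply to it too.

**Assumption A.** The functions $f$ and $c$ are twice continuously differentiable near $\Omega$. There is $L\ge1$ such that, for all $x,y\in\Omega$, all unit vectors $d$, and both $\phi=f$ and $\phi=c$,

$$\|c'(x)\|\le L,\qquad \|\phi''(x)[d,d]\|\le L,\qquad \|(\phi''(x)-\phi''(y))[d,d]\|\le L\|x-y\|. \tag{5}$$

Moreover, $F(x^0)-\min_\Omega f\le L$.

We define

$$K=L^{3/2}\sqrt\rho,\qquad \Lambda(x)=1+\rho\|r(x)\|,\qquad \Omega_0=\{x\in\Omega\mid F(x)\le F(x^0)\}.$$

On $\Omega_0$ one has $\frac\rho2\|r(x)\|^2\le L$. Therefore

$$L\Lambda(x)\le L+\sqrt2K\le3K\quad\text{for all } x\in\Omega_0. \tag{6}$$

The total decrease of $F$ from $x^0$ is at most $L$.

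The next proposition is a quantitative form of [1, Proposition 1]. Along a direction of negative curvature, the last sum in (3) cannot be large. As a result, the main part of the remainder is smaller than expected. It is also an odd function of the step.

**Proposition 1.** *Suppose that (5) holds. Let $x\in\Omega$, $\|d\|=1$ and $d^TH(x)d\le0$. There is a number $b$, with $|b|\le\frac L2\sqrt{\rho L\Lambda(x)}$, such that*

$$F(x+td)\le F(x)+t\nabla F(x)^Td+\frac{t^2}2d^TH(x)d+bt^3+\frac{L\Lambda(x)}6|t|^3+\frac{K^2}3t^4 \tag{7}$$

*whenever $|t|\le\delta/L$ and $x+td\in\Omega$.*

*Proof.* Write $A=A(x)$ and $e=c_A(x+td)-c_A(x)$. If $j\notin A$, then $c_j(x+td)<-\delta+L|t|\le0$, so $r_j$ vanishes at both points. If $j\in A$, then $|r_j(x+td)|\le|r_j(x)+e_j|$. For an inequality, this follows from $(c_j+e_j)_+\le((c_j)_++e_j)_+$. Hence

$$F(x+td)-F(x)\le f(x+td)-f(x)+\rho\,r_A(x)^Te+\frac\rho2\|e\|^2. \tag{8}$$

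Let $p=c_A'(x)d$ and $q=c_A''(x)[d,d]$. By (5),

$$\|p\|\le L,\quad \|q\|\le L,\quad \|e-tp\|\le\tfrac L2t^2,\quad \|e-tp-\tfrac{t^2}2q\|\le\tfrac L6|t|^3.$$

Consequently,

$$\|e\|^2=t^2\|p\|^2+2tp^T(e-tp)+\|e-tp\|^2\le t^2\|p\|^2+t^3p^Tq+\tfrac7{12}L^2t^4.$$

Expand the other terms of (8) to second order. Their errors add up to at most $L\Lambda(x)|t|^3/6$. Since $\rho L^2\le K^2$, we obtain (7) with $b=\rho\,p^Tq/2$.

Finally, the first two terms of (3) contribute at least $-L\Lambda(x)$ to $d^TH(x)d$, and the third contributes $\rho\|p\|^2$. Thus $\rho\|p\|^2\le L\Lambda(x)$, which gives the bound on $b$. $\square$

We now recall the features of GENCAN-SECOND [1, Algorithms 2.1 and 2.3] that we need. Its parameters include $\alpha\in(0,\frac12)$, $\kappa>0$, $\varepsilon_0>0$ and $\varepsilon_{\rm curv}\in(0,\varepsilon_{\rm hess})$. At an iterate $x$, let $\bar g$ and $\bar H$ be the restrictions of $\nabla F(x)$ and $H(x)$ to the variables that are strictly between their bounds. No iteration increases $F$, and the method does not stop while $\lambda_1(\bar H)<-\varepsilon_{\rm hess}$.

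If $\lambda_1(\bar H)<-\varepsilon_{\rm curv}$ and $\|\bar g\|<\varepsilon_0$, the method computes a unit direction $d$ in the current face such that

$$d^T\bar Hd<-\varepsilon_{\rm curv},\qquad \bar g^Td\le0. \tag{9}$$

It uses $d$ unless its first-order direction $d^1$ is nonzero and satisfies

$$\bar g^Td^1/\|d^1\|\le\kappa\big(\bar g^Td+\tfrac12d^T\bar Hd\big). \tag{10}$$

Suppose that $d$ is used, and let $t_{\max}$ be the largest feasible step. If $t_{\max}<1$ and $F(x+t_{\max}d)<F(x)$, the method moves to the boundary of the face. Otherwise we speak of an *interior negative-curvature iteration*. In that case the step $t=\min\{1,t_{\max}\}$ is reduced by factors in $[0.1,0.9]$ until

$$F(x+td)\le F(x)-\alpha\varepsilon_{\rm curv}t^2/4. \tag{11}$$

The new iterate is any point of the closed face that is at least as good as $x+td$. In particular, exact minimization over $t\in[0,t_{\max}]$ is allowed.

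**Theorem 1.** *Under Assumption A, GENCAN-SECOND performs at most*

$$25600\,\alpha^{-1}L^{11/2}\,\rho^{3/2}\,\varepsilon_{\rm curv}^{-3}$$

*interior negative-curvature iterations.*

*Proof.* All iterates lie in $\Omega_0$. By (6), the number $b$ of Proposition 1 satisfies $|b|\le K^{3/2}$. Put $\bar t=\varepsilon_{\rm curv}/(8K^{3/2})$, so that $\bar t\le\delta/L$ and $\bar t<1$.

For feasible $t\in(0,\bar t\,]$, the last three terms of (7) add up to at most

$$t^2\big(K^{3/2}t+Kt/2+K^2t^2/3\big)\le\varepsilon_{\rm curv}t^2/4.$$

By (9), it follows that $F(x+td)\le F(x)-\varepsilon_{\rm curv}t^2/4$ for these $t$. So an interior iteration has $t_{\max}>\bar t$, and it accepts a step $t\ge\bar t/10$. By (11), it reduces $F$ by at least $\alpha\varepsilon_{\rm curv}^3/(25600K^3)$. The total decrease is at most $L$. $\square$

The exponent $3/2$ comes from the term $bt^3$ alone. The following algorithm removes that term.

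**Algorithm 2.1 (Two-sided method)**

Let $x^0$ and $L$ be as in Assumption A. Set $x\leftarrow x^0$.

**Step 1.** *First-order iteration*

If $\|g_P(x)\|\le\varepsilon_{\rm grad}$, go to Step 2. Otherwise, let $\tilde r(s)$ be obtained from $c(x)+c'(x)s$ by taking positive parts in the inequality components. Compute the solution $s$ of the strongly convex problem

$$\text{Minimize } Q(s)=f(x)+\nabla f(x)^Ts+\frac\rho2\|\tilde r(s)\|^2+K\|s\|^2\ \text{ subject to } x+s\in\Omega.$$

Set $x\leftarrow x+s$ and repeat Step 1.

**Step 2.** *Stopping test*

If (4) holds, stop.

**Step 3.** *Negative-curvature iteration*

Compute a unit vector $d\in S(x)$ with $d^TH(x)d<-\varepsilon_{\rm hess}$. Put $t=\varepsilon_{\rm hess}/(4K)$. Replace $x$ by whichever of $x+td$ and $x-td$ has the smaller value of $F$, and go to Step 1.

Lemmas 1 and 2 measure the progress made by the two kinds of iterations.

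**Lemma 1.** *Under Assumption A, a negative-curvature iteration of Algorithm 2.1 from $x\in\Omega_0$ stays in $\Omega$ and reduces $F$ by at least $\varepsilon_{\rm hess}^3/(64K^2)$.*

*Proof.* We have $t\le\delta/L\le\delta$ and $d\in S(x)$, so both trial points are in $\Omega$. Average (7) for $t$ and $-t$. The linear term and $bt^3$ cancel. By (6),

$$\frac{F(x+td)+F(x-td)}2-F(x)\le t^2\Big(-\frac{\varepsilon_{\rm hess}}2+\frac{Kt}2+\frac{K^2t^2}3\Big)\le-\frac{\varepsilon_{\rm hess}t^2}4.\qquad\square$$

**Lemma 2.** *Under Assumption A, let $y=x+s$ be produced by a first-order iteration from $x\in\Omega_0$. Then $F(y)\le F(x)-K\|s\|^2/2$. If $\|g_P(y)\|>\varepsilon_{\rm grad}$, the decrease is at least $\varepsilon_{\rm grad}^2/(72K)$.*

*Proof.* Strong convexity gives $Q(s)\le Q(0)-K\|s\|^2$, where $Q(0)=F(x)$. By (5) and $L\le K$,

$$f(y)+\frac\rho2\|\tilde r(s)\|^2+\frac32K\|s\|^2\le F(x). \tag{12}$$

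Since $F(x)-f(y)\le L$, we get $\rho\|\tilde r(s)\|\le\sqrt{2L\rho}$ and $\|s\|^2\le2L/(3K)$. Also $\|r(y)-\tilde r(s)\|\le L\|s\|^2/2$. Therefore

$$\frac\rho2\|r(y)\|^2-\frac\rho2\|\tilde r(s)\|^2\le\frac{\rho L}2\|\tilde r(s)\|\|s\|^2+\frac{\rho L^2}8\|s\|^4\le\Big(\frac1{\sqrt2}+\frac1{12}\Big)K\|s\|^2.$$

Together with (12), this proves the first claim. In particular, $y\in\Omega_0$.

The optimality of $s$ means that $P_\Omega(y-\nabla Q(s))=y$. Hence $\|g_P(y)\|\le\|\nabla F(y)-\nabla Q(s)\|$. This difference equals

$$\nabla f(y)-\nabla f(x)+\rho\,(c'(y)-c'(x))^Tr(y)+\rho\,c'(x)^T(r(y)-\tilde r(s))-2Ks.$$

By (5), $\|\sum_jw_j\nabla^2c_j\|\le L\|w\|$ on $\Omega$ for every vector $w$. Using (6) we obtain

$$\|g_P(y)\|\le(L\Lambda(y)+2K)\|s\|+\tfrac12\rho L^2\|s\|^2\le5K\|s\|+\tfrac12K^2\|s\|^2.$$

So $\|g_P(y)\|>\varepsilon_{\rm grad}$ implies $K\|s\|>\varepsilon_{\rm grad}/6$, and the second claim follows. $\square$

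The two lemmas yield a bound that is linear in $\rho$.

**Theorem 2.** *Under Assumption A, Algorithm 2.1 stops at a point that satisfies (4). It performs at most $N_2=64L^4\rho\,\varepsilon_{\rm hess}^{-3}$ negative-curvature iterations and at most $72L^{5/2}\sqrt\rho\,\varepsilon_{\rm grad}^{-2}+N_2+1$ first-order iterations.*

*Proof.* By induction, the iterates remain in $\Omega_0$. The first bound follows from Lemma 1. By Lemma 2, at most $72LK\varepsilon_{\rm grad}^{-2}$ first-order iterations are followed by another first-order iteration. Each of the others is followed by a negative-curvature iteration or by termination. $\square$

## 3 Consequences for an Augmented Lagrangian Method

Let $\mathcal L(x,\lambda,\mu)=f(x)+\lambda^Th(x)+\mu^Tg(x)$, and let $\varepsilon_{\rm feas}\in(0,1]$. We call $x\in\Omega$ an *approximate second-order KKT point* of (1) if there are $\lambda$ and $\mu\ge0$ such that

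$$|h_i(x)|\le\varepsilon_{\rm feas},\quad g_j(x)\le\varepsilon_{\rm feas}\ \text{ for all } i,j,\qquad \mu_j=0\ \text{ if } g_j(x)<-\varepsilon_{\rm feas}, \tag{13}$$

$$\|P_\Omega(x-\nabla_x\mathcal L(x,\lambda,\mu))-x\|\le\varepsilon_{\rm grad}, \tag{14}$$

$$d^T\nabla^2_{xx}\mathcal L(x,\lambda,\mu)\,d\ge-\varepsilon_{\rm hess}\|d\|^2\quad\text{for all } d\in T(x). \tag{15}$$

Here $T(x)$ is the subspace defined by:

- $h'(x)d=0$;
- $\nabla g_j(x)^Td=0$ whenever $g_j(x)\ge-\varepsilon_{\rm feas}$;
- $d_i=0$ whenever $x_i$ is within $\varepsilon_{\rm feas}$ of a bound.

Conditions of this kind underlie the convergence theory of [1, 2]. They are unscaled: the tolerances do not grow with the multipliers.

The outer method below differs from that of [1] in three ways. It keeps the tolerances fixed, it increases $\rho$ at every iteration, and it may restart from a known feasible point. Devices like the last two are also used in [13].

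**Algorithm 3.1 (Augmented Lagrangian method with two-sided steps)**

Let $x^0$ be feasible for (1). Put $L'=L+L^2/2$, $\varepsilon_{\rm fun}=\varepsilon_{\rm hess}$ and $k\leftarrow1$.

**Step 1.** Put $\rho_k=2^{k-1}$. Choose estimates $\lambda^k$ and $\mu^k\ge0$ with $\|(\lambda^k,\mu^k)\|\le L$, for instance by safeguarding the usual update. Let $F$ be the corresponding function (2).

**Step 2.** Compute $x^k$ by Algorithm 2.1, with $L'$ in place of $L$. Start from whichever of $x^0$ and $x^{k-1}$ has the smaller value of $F$.

**Step 3.** If $x^k$ satisfies (13)–(15) with multipliers $\rho_kr(x^k)$, stop. Otherwise set $k\leftarrow k+1$ and go to Step 1.

**Theorem 3.** *Suppose that (5) holds for $c=(h,g)$, that $x^0$ is feasible, and that $f(x^0)-\min_\Omega f\le L$. Then Algorithm 3.1 finds an approximate second-order KKT point with*

$$O\big(\varepsilon_{\rm feas}^{-1}\varepsilon_{\rm grad}^{-2}+\varepsilon_{\rm feas}^{-2}\varepsilon_{\rm hess}^{-3}\big)$$

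*evaluations of $f,h,g$ and their first two derivatives. The constant depends only on $L$.*

*Proof.* Feasibility gives $F(x^0)\le f(x^0)+L^2/(2\rho_k)$. So every subproblem satisfies Assumption A with $L'$, and $\|r(x^k)\|\le\sqrt{2L'/\rho_k}$.

Put $e_k=(\sqrt{2L'}+L+1)/\sqrt{\rho_k}$. Then $|h_i(x^k)|\le e_k$, $g_j(x^k)\le e_k$ and $\delta\le e_k$. An inequality in $A(x^k)$ satisfies $g_j(x^k)\ge-\delta-L/\rho_k\ge-e_k$, and the other inequalities have $r_j(x^k)=0$.

Suppose that $e_k\le\varepsilon_{\rm feas}$. Then (13) holds. Condition (14) holds because $\nabla F(x^k)=\nabla_x\mathcal L$. Moreover, $T(x^k)\subseteq S(x^k)$, and the last sum in (3) vanishes on $T(x^k)$. Hence (4) implies (15), and the algorithm stops.

Thus the last penalty parameter is $O(\varepsilon_{\rm feas}^{-2})$. Adding the bounds of Theorem 2 over the geometric sequence $\{\rho_k\}$ proves the result. $\square$

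## 4 Worst-Case Examples

Example 1 shows that Theorem 1 is sharp. Example 2 shows that no algorithm can improve the terms containing $\varepsilon_{\rm hess}$ in Theorems 2 and 3. Throughout this section, $\varepsilon=\varepsilon_{\rm hess}$.

**Example 1:** *Twisted Monkey Saddle.*

Write the points of $\mathbb R^3$ as $(\xi,w)\in\mathbb R\times\mathbb C$. Put $\beta=8/\sqrt3$ and $\omega=6/\min\{1,\kappa,\varepsilon_0\}$. The parameters used in [1] give $\omega=6$. Consider problem (1) with

$$f=\varepsilon|w|^2-\frac{\beta\varepsilon}\omega\,\xi,\qquad h_1+ih_2=\rho^{-1/4}w+e^{i\omega\xi}\,\bar w^2,\qquad h_3=\frac{\rho^{-1/2}-|w|^2}{\sqrt2}, \tag{16}$$

and $\Omega=[-1,1+1/\varepsilon]\times[-1,1]^2$. The feasible set consists of the three helices $e^{-i\omega\xi}w^3=-\rho^{-3/4}$.

Take $\lambda=0$. The terms in $|w|^2$ cancel in $\|h\|^2$, and

$$F=\frac14+\varepsilon|w|^2+\rho^{3/4}\,{\rm Re}(e^{-i\omega\xi}w^3)+\frac34\rho|w|^4-\frac{\beta\varepsilon}\omega\,\xi.$$

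Let $\eta=\varepsilon\rho^{-3/4}$ and $(\xi,w)=\eta\,(y,z)$. Then $F=\frac14+\varepsilon\eta^2G$, where

$$G(y,z)=|z|^2+{\rm Re}(e^{-i\nu y}z^3)+\gamma|z|^4-\frac\beta\nu\,y,\qquad \nu=\omega\eta,\quad\gamma=\frac{3\varepsilon}{4\sqrt\rho}. \tag{17}$$

Thus $\nabla F=\varepsilon\eta\nabla G$ and $H=\nabla^2F=\varepsilon\nabla^2G$. As $\rho\to\infty$, both $\nu$ and $\gamma$ tend to zero, uniformly in $\varepsilon\in(0,1]$.

Lemma 3 describes a region that exact negative-curvature steps cannot leave. In it, $z$ runs approximately around an equilateral triangle, while $y$ advances very slowly.

**Lemma 3.** *There is a compact neighborhood $U\subset\{|z|\le2\}$ of $z_*=e^{8\pi i/9}$ with the following property. Let $\nu,\gamma>0$ be sufficiently small, and define*

$$\mathcal T=\{(y,z)\mid e^{-i\nu y}z^3=z_0^3\ \text{ for some } z_0\in U\}.$$

*Then, for every $p\in\mathcal T$:*

*(a) The eigenvalue $\lambda_1(\nabla^2G(p))$ is simple and smaller than $-3$. Exactly one of its unit eigenvectors $d$ satisfies $\nabla G(p)^Td\le0$. The first component of $d$ lies in $(0,\nu/2)$.*

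*(b) The function $\Gamma(t)=G(p+td)-G(p)$ is positive on $[4,\nu^{-3/2}]$. It has a unique minimizer $\hat t$ on $[0,\nu^{-3/2}]$, with $1.6\le\hat t\le1.8$ and $\Gamma(\hat t)<-2$.*

*(c) The point $p+\hat td$ belongs to $\mathcal T$.*

*Proof.* Consider the rigid motions $(y,z)\mapsto(y+y_0,e^{i\theta_0}z)$ with $e^{3i\theta_0}=e^{i\nu y_0}$. They preserve $\mathcal T$ and change $G$ by a constant. So we may assume that $p=(0,z)$ with $z\in U$. Write

$$z=me^{i\theta},\qquad\tau=(3\theta-\pi)/2.$$

The pair $(m,\tau)$ is a local coordinate system in which $z_*$ is $(1,5\pi/6)$.

*The direction.* The quadratic form of $\nabla^2G(0,z)$ at $(d_1,u)\in\mathbb R\times\mathbb C$ is

$$2|u|^2+6\,{\rm Re}(zu^2)+6\nu d_1\,{\rm Im}(z^2u)-\nu^2d_1^2\,{\rm Re}(z^3)+\gamma\big(4|z|^2|u|^2+8({\rm Re}\,\bar zu)^2\big).$$

It is smooth in $(z,\nu,\gamma)$, also at $\nu=0$. For $\nu=\gamma=0$ its eigenvalues are $2-6m$, $0$ and $2+6m$. An eigenvector for the first one is $(0,u)$ with $u=e^{i(\pi-\theta)/2}$.

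Hence, near $(z_*,0,0)$, the least eigenvalue $\lambda_1$ is simple and close to $-4$, and this eigenvector extends to a smooth unit eigenvector $d=(d_1,u)$. The first row of the eigenvalue equation gives

$$d_1=\nu D,\qquad D=\frac{3\,{\rm Im}(z^2u)}{\lambda_1+\nu^2\,{\rm Re}(z^3)}.$$

The factor $\nu$ cancels the denominator in (17):

$$\Gamma(t)=|z+tu|^2-|z|^2+{\rm Re}\big(e^{-i\nu^2Dt}(z+tu)^3-z^3\big)+\gamma\big(|z+tu|^4-|z|^4\big)-\beta Dt. \tag{18}$$

So $\Gamma$ is also smooth in $(t,z,\nu,\gamma)$, including at $\nu=0$.

*The line search.* For $\nu=\gamma=0$ we have

$$z/u=me^{i\tau},\quad zu^2=-m,\quad z^2u=-m^2e^{i\tau},\quad u^3=-e^{-i\tau},\quad D=\frac{3m^2\sin\tau}{6m-2}.$$

Then (18) becomes

$$\Gamma(t)=\Big((2m-3m^2)\cos\tau-\frac{4\sqrt3\,m^2\sin\tau}{3m-1}\Big)t+(1-3m)t^2-t^3\cos\tau. \tag{19}$$

At $z_*$ we get $D=3/8$, $u^3=e^{i\pi/6}$, and $\Gamma=\Gamma_*$, where

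$$\Gamma_*(t)=\tfrac{\sqrt3}2(t^3-t)-2t^2.$$

The derivative of $\Gamma_*$ is negative on $[0,\sqrt3)$ and positive on $(\sqrt3,\infty)$. Also $\Gamma_*(\sqrt3)=-3$, $\Gamma_*''(\sqrt3)=5$ and $\Gamma_*(4)>0$. Since $\Gamma_*'(0)<0$, statement (a) holds near $(z_*,0,0)$.

For $0\le t\le\nu^{-3/2}$, the phase $\nu^2Dt$ is $O(\sqrt\nu)$. So ${\rm Re}(e^{-i\nu^2Dt}u^3)\ge1/2$ near $(z_*,0,0)$. By (18), $\Gamma(t)\ge t^3/2-C(1+t^2)$ with an absolute constant $C$. Thus $\Gamma>0$ on $[t_1,\nu^{-3/2}]$ for an absolute constant $t_1\ge4$.

On $[0,t_1]$, the function $\Gamma$ tends to $\Gamma_*$ in $C^2$ as $(z,\nu,\gamma)\to(z_*,0,0)$. This proves (b) in a neighborhood of that point. By the implicit function theorem, $\hat t$ is a smooth function of $(z,\nu,\gamma)$ there.

*The return map.* The new point is $(\nu D\hat t,\ z+\hat tu)$. It belongs to $\mathcal T$ provided that

$$\Psi_{\nu,\gamma}(z):=e^{2\pi i/3}\,e^{-i\nu^2D\hat t/3}\,(z+\hat tu)\in U.$$

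In the coordinates $(m,\tau)$, the map $\Psi_{0,0}$ is

$$m^+=|me^{i\tau}+\hat t\,|,\qquad \tau^+=\pi-\frac\tau2+\frac32\arg(me^{i\tau}+\hat t\,).$$

Since $e^{5\pi i/6}+\sqrt3=e^{i\pi/6}$, the point $z_*$ is fixed.

By (19), the partial derivatives of $\Gamma'$ with respect to $t$, $m$ and $\tau$ at this point are $5$, $-9\sqrt3/2$ and $8$. Therefore

$$\mathrm d\hat t=\frac{9\sqrt3}{10}\,\mathrm dm-\frac85\,\mathrm d\tau,\qquad \mathrm d\log(me^{i\tau}+\hat t\,)=e^{2\pi i/3}(\mathrm dm+i\,\mathrm d\tau)+e^{-i\pi/6}\,\mathrm d\hat t.$$

Taking real and imaginary parts, the Jacobian of $\Psi_{0,0}$ at $z_*$ is

$$\begin{pmatrix}17/20&-13\sqrt3/10\\[2pt]3\sqrt3/40&-1/20\end{pmatrix}.$$

Its trace is $4/5$ and its determinant is $1/4$. Its eigenvalues are $(4\pm3i)/10$, of modulus $1/2$. Hence its operator norm is $1/2$ for a suitable norm on $\mathbb R^2$.

Let $U$ be a closed ball about $z_*$ in this norm. Take it so small that (a) and (b) hold on $U$ for small $\nu,\gamma$, and that $\Psi_{0,0}$ maps $U$ into the concentric ball with $3/4$ of its radius. By uniform continuity, $\Psi_{\nu,\gamma}(U)\subseteq U$ for all sufficiently small $\nu$ and $\gamma$. This proves (c). $\square$

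It remains to check that the tests of GENCAN-SECOND select these steps.

**Theorem 4.** *For all $\kappa,\varepsilon_0>0$ there are $L$ and $\rho_0$ with the following property. Let $\rho\ge\rho_0$ and $\varepsilon_{\rm hess}\in(0,1]$. Apply GENCAN-SECOND to the subproblem defined by (16) and $\lambda=0$, with leftmost eigenvectors as negative-curvature directions and exact minimization over $[0,t_{\max}]$. For all initial points in a nonempty open set, Assumption A holds with constant $L$, and the method performs at least*

$$\omega^{-1}\rho^{3/2}\varepsilon_{\rm hess}^{-3}$$

*consecutive interior negative-curvature iterations. This holds for every choice of first-order directions and of the remaining parameters.*

*Proof.* Take $\rho_0$ large, depending only on $\omega$, so that Lemma 3 and the estimates below apply. Start at any point with $-\frac12<\xi<0$ and $e^{-i\omega\xi/3}w/\eta$ in the interior of $U$. Such a point belongs to $\eta\mathcal T$.

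On $\Omega$, the derivatives of $f$ and $h$ of orders one to three are bounded in terms of $\omega$ alone. Also $F(x^0)-\min_\Omega f\le3$. So Assumption A holds with $L$ depending only on $\omega$.

Consider an iterate in $\eta\mathcal T$ with $-\frac12<\xi\le1/\varepsilon$. Its distance to the boundary of $\Omega$ is at least $1/2$, so all variables are free. By Lemma 3(a), $\lambda_1(H)<-3\varepsilon$, and the method does not stop. Since $\beta<5$,

$$\|\nabla F\|\le\varepsilon\big(\beta/\omega+O(\eta)\big)\le5\varepsilon/\omega<\min\{\kappa\varepsilon,\varepsilon_0\}.$$

Thus a negative-curvature direction is computed, and (9) forces it to be the vector $d$ of Lemma 3. The left side of (10) is greater than $-\kappa\varepsilon$, while its right side is smaller than $-3\kappa\varepsilon/2$. Hence $d$ is used.

The bounds on $w$ give $1/2\le t_{\max}\le2$. Therefore $16\le t_{\max}/\eta\le\nu^{-3/2}$. By Lemma 3(b), the boundary point is rejected and the exact step is $\eta\hat t$. By Lemma 3(c), the new iterate is in $\eta\mathcal T$.

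The increase in $\xi$ is positive and smaller than $\eta\nu=\omega\eta^2$. So at least $1/(\varepsilon\omega\eta^2)=\omega^{-1}\rho^{3/2}\varepsilon^{-3}$ iterations occur before $\xi$ exceeds $1/\varepsilon$. $\square$

**Remark.** The same iterates arise from plain backtracking with admissible factors. Halve the step until it lies in $[8\eta,16\eta]$. By Lemma 3(b), all these trials fail. Then try $\eta\hat t$, which satisfies (11).

**Example 2:** *Hidden Chain.*

We now allow arbitrary randomized algorithms. An *evaluation* at a point returns all the derivatives, of every order, of each function of the problem. The algorithm knows the box and the tolerances, and its computations are free of cost.

The next lemma provides a function on which negative curvature persists until many hidden directions have been found, one per evaluation.

**Lemma 4.** *There are absolute constants $C_0\ge1$ and $N_0$ with the following property. Let $M,R\ge1$ and $\varepsilon\in(0,1]$ satisfy $M^2\varepsilon^{-3}\ge N_0$. Then there are $n$ and a finite family of $C^\infty$ functions $\phi:\mathbb R^n\to[-\frac12,0]$ with*

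$$\phi(0)=0,\qquad\|\nabla\phi\|\le C_0,\qquad\|\nabla^2\phi\|\le C_0,\qquad\|\nabla^3\phi\|\le C_0M.$$

*For every randomized algorithm that makes at most $2^{-18}M^2\varepsilon^{-3}$ evaluations, the family contains a function for which, with probability at least $1/2$, the output $x$ either has $\|x\|>R$ or admits a unit vector $v$ such that*

$$v^T\nabla^2\phi(x)v\le-8\varepsilon,\qquad|\nabla\phi(x)^Tv|\le1. \tag{20}$$

*Proof.* Put $a=32\varepsilon$, $\ell=a/M$ and $N=\lfloor1/(4a\ell^2)\rfloor=\lfloor2^{-17}M^2\varepsilon^{-3}\rfloor$. For large $N_0$, the algorithm makes at most $N-1$ evaluations. We may assume that it makes exactly $N-1$.

Fix an even $C^\infty$ function $\psi:\mathbb R\to[0,1]$ that vanishes on $[-\frac12,\frac12]$, is convex on $[-1,1]$, is at least $\frac12$ for $|t|\ge1$, and equals $1$ for $|t|\ge2$. With $y_0=2$, define

$$\Phi(y_1,\dots,y_N)=\sum_{i=1}^N\psi(y_{i-1})(\cos y_i-1). \tag{21}$$

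Then $-2N\le\Phi\le0$ and $\Phi(0)=0$. Each term involves two consecutive variables. So $|\partial_i\Phi|$, $\|\nabla^2\Phi\|$ and $\|\nabla^3\Phi\|$ are bounded by an absolute constant $C_1$.

Let $n=NB$, and split the coordinates into $N$ blocks of size $B$. Let $v_i$ be supported on block $i$, with independent uniform entries $\pm B^{-1/2}$. These vectors are orthonormal. Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,2]$ and $0$ on $[3,\infty)$. Define

$$\phi(x)=a\ell^2\,\chi(\|x\|^2/R^2)\,\Phi(v_1^Tx/\ell,\dots,v_N^Tx/\ell).$$

We have $a\ell^2N\le\frac14$, $a\ell\sqrt N\le\sqrt8$, $a\le32$ and $a/\ell=M$. The first three derivatives of the cutoff factor have absolute bounds, because $R\ge1$. The product rule gives the stated bounds on $\phi$.

Suppose that $\|x\|\le R$ and $|v_N^Tx|<\ell/2$. Put $y_j=v_j^Tx/\ell$, and let $i\ge1$ be the least index with $|y_i|\le1$. Then $\psi(y_{i-1})\ge\frac12$ and $\psi''(y_i)\ge0$. Hence

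$$\partial_{ii}\Phi=-\psi(y_{i-1})\cos y_i+\psi''(y_i)(\cos y_{i+1}-1)\le-\tfrac14,$$

where the last term is absent if $i=N$. So $v_i^T\nabla^2\phi(x)v_i\le-a/4=-8\varepsilon$. Also $|\nabla\phi(x)^Tv_i|\le C_1a\ell\le C_1\sqrt{8/N}$, which is at most $1$ for large $N_0$. Thus (20) holds with $v=v_i$.

Now fix the random choices of the algorithm. Let $\phi_k$ be defined as $\phi$, with (21) truncated after $k$ terms. It depends only on $v_1,\dots,v_k$. Consider an auxiliary run in which the $k$-th evaluation is answered with $\phi_k$. Let $x^1,\dots,x^{N-1}$ be its evaluation points, and let $x^N$ be its output.

The point $x^k$ is independent of $v_k,\dots,v_N$. By Hoeffding's inequality, for $j\ge k$,

$${\rm Prob}\big(\|x^k\|\le2R\ \text{ and }\ |v_j^Tx^k|\ge\ell/2\big)\le2\exp\big(-B\ell^2/(32R^2)\big).$$

For large $B$, with probability at least $1/2$ none of these at most $N^2$ events occurs. In that case $\phi=\phi_k$ near $x^k$ for every $k$. By induction, the true run then coincides with the auxiliary one, and its output has $\|x^N\|>R$ or $|v_N^Tx^N|<\ell/2$.

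Averaging over the random choices of the algorithm gives one choice of $v_1,\dots,v_N$ for which the conclusion holds. $\square$

A single constraint built from $\phi$ gives the lower bounds for both the subproblem and problem (1).

**Theorem 5.** *There is an absolute constant $L$ with the following properties. Let $\varepsilon_{\rm grad}\le1/2$, and let the dimension be sufficiently large in terms of the other parameters.*

*(a) Suppose that $\rho\,\varepsilon_{\rm hess}^{-3}\ge N_0$. Every randomized algorithm that makes at most $2^{-18}\rho\,\varepsilon_{\rm hess}^{-3}$ evaluations fails, with probability at least $1/2$, to return a point satisfying (4) on some subproblem that satisfies Assumption A.*

*(b) Suppose that $\varepsilon_{\rm feas}^{-2}\varepsilon_{\rm hess}^{-3}\ge N_0$. Every randomized algorithm that makes at most $2^{-18}\varepsilon_{\rm feas}^{-2}\varepsilon_{\rm hess}^{-3}$ evaluations fails, with probability at least $1/2$, to return an approximate second-order KKT point on some problem that satisfies the hypotheses of Theorem 3.*

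*Proof.* Apply Lemma 4 with $R=2C_0/\varepsilon$. Take $M=\sqrt\rho$ in case (a) and $M=1/\varepsilon_{\rm feas}$ in case (b). Consider

$$\text{Minimize }\ \zeta+\frac\varepsilon2\|x\|^2\ \text{ subject to }\ g(x,\zeta)=\frac{\phi(x)-\zeta}M\le0, \tag{22}$$

with $(x,\zeta)\in\Omega=[-R-2,R+2]^n\times[-4,4]$. The initial point is the origin, which is feasible. In case (a) the multiplier estimate is zero. All hypotheses hold with $L=\max\{4,C_0+1\}$. An evaluation of (22) is simulated by one evaluation of $\phi$.

Suppose that the output $(x,\zeta)$ passes the required test. Let $\mu$ be its multiplier, which in case (a) means $\mu=\rho g_+$. Put $\sigma=\mu/M$. The gradient in the first-order test is $(\varepsilon x+\sigma\nabla\phi(x),\ 1-\sigma)$. We claim that

$$\tfrac12\le\sigma\le\tfrac32,\qquad-2\le\zeta\le1. \tag{23}$$

In case (a), $\sigma=(\phi(x)-\zeta)_+$. If $\sigma<\frac12$ then $\zeta>-1$, and if $\sigma>\frac32$ then $\zeta<-\frac32$. In both situations the last component of the projected gradient exceeds $\frac12$ in absolute value. So $\sigma\in[\frac12,\frac32]$, and $\zeta=\phi(x)-\sigma\in[-2,-\frac12]$.

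In case (b), (13) gives $\zeta\ge\phi(x)-1\ge-\frac32$. Then (14) forces $\sigma\ge\frac12$. Since $\mu>0$, (13) gives $\zeta\le\phi(x)+1\le1$. Now (14) forces $\sigma\le\frac32$. This proves (23).

The point $(1-\varepsilon)x$ lies in $[-R-2,R+2]^n$, and projections are nonexpansive. So the $x$-part of the projected gradient has norm at least $\varepsilon\|x\|-\frac32C_0$. This exceeds $\frac12$ if $\|x\|>R$. Hence $\|x\|\le R$, and every variable is at distance at least $2$ from its bounds.

Suppose that some unit vector $v$ satisfies (20), and put $d=(v,\nabla\phi(x)^Tv)$. Then $\nabla g^Td=0$ and $\|d\|^2\le2$. The direction $d$ is admissible in (4) or (15), respectively, and the quadratic form in that condition equals

$$\varepsilon+\sigma\,v^T\nabla^2\phi(x)v\le-3\varepsilon<-\varepsilon\|d\|^2.$$

This contradicts the test. Therefore the output fails the test whenever the event of Lemma 4 occurs. $\square$

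**Remarks.**

1. Theorems 2 and 5(a) match up to constants when $\varepsilon_{\rm grad}^2\ge\varepsilon_{\rm hess}^3/\sqrt\rho$. This includes $\varepsilon_{\rm grad}=\varepsilon_{\rm hess}$.

2. Theorems 3 and 5(b) match when $\varepsilon_{\rm grad}^2\ge\varepsilon_{\rm feas}\varepsilon_{\rm hess}^3$. For $\varepsilon_{\rm feas}=\varepsilon_{\rm grad}=\epsilon$, the optimal order is $\epsilon^{-7/2}$ if $\varepsilon_{\rm hess}=\sqrt\epsilon$, and $\epsilon^{-5}$ if $\varepsilon_{\rm hess}=\epsilon$.

3. Part (b) also holds if the constraint of (22) is an equality. In that case (13) gives $-\frac32\le\zeta\le1$ directly, and (23) follows from (14).

## 5 Conclusions

Under Assumption A, the worst-case number of interior negative-curvature iterations of GENCAN-SECOND grows as $\rho^{3/2}$. The best order available to any algorithm, uniformly in the dimension, is $\rho$. The matrix (3) introduced in [1] is adequate for reaching that order, provided that nearly active bounds are treated as active. The loss comes from the orientation rule in (9). One additional function value per negative-curvature step avoids it.

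The lower bounds concern families of problems that depend on $\rho$ and on the tolerances. In both examples the multiplier estimates have order $\sqrt\rho$. Problem (22) satisfies the linear independence constraint qualification at every feasible point, but not uniformly. So our results do not determine the complexity under a quantitative constraint qualification. It also remains open whether the order $\rho\,\varepsilon_{\rm hess}^{-3}$ can be reached, independently of $n$, when only the exactly active bounds are fixed in the stopping test.
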